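# The Tradeoff between Information Velocity and Reliability over a Tandem of Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information velocity (IV) is the largest number of hops per time slot at which a message can reliably cross a long network. For a tandem of $k$ binary erasure channels without feedback, the IV of a multi-bit message has been determined only for target error probabilities $\xi=e^{-o(k)}$. We remove this restriction. For links whose erasure probabilities are bounded away from one, but not necessarily equal, we determine the minimum delay to first order as $k\to\infty$, for every vanishing $\xi$ and every message size $m=o(k+\ln(1/\xi))$. The formula holds only under this condition on $m$. For identical links and $\xi=e^{-\beta k}$, a message of constant size, or of size growing sublinearly in $k$, travels as fast as a single bit exactly when $\beta$ is at most an explicit critical value. Above that value it is strictly slower, and global state information (GSI) restores the single-bit velocity. Our scheme represents data by pulses that are usually detected at the first unerased symbol, and repairs late pulses by backtracking.

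## I. Introduction

A message that crosses many noisy links should arrive both early and correctly. Capacity says little about how these demands interact when the network is large. Information velocity (IV) [1] addresses this by comparing the number of hops $k$ with the time needed to deliver $m$ bits with error probability below $\xi$.

For binary symmetric channels, positive IV follows from work of Rajagopalan and Schulman [2], and Ling and Scarlett [3] attained it with a simple protocol. Scarlett [4] recently gave a multi-letter formula for identical discrete memoryless channels, valid for all $m=o(k)$ and $\xi=e^{-o(k)}$. He also proved that every smaller velocity admits some positive error exponent. Optimal multi-bit exponents have been studied for networks of fixed size, notably for two hops in [5].

More is known for binary erasure channels (BECs). Domanovitz, Philosof and Khina [6] found the velocity and the error exponent of a single packet. Their result also applies to one bit without feedback. For several bits, Chen and Wang [7] showed that the single-bit velocity is attainable without feedback, even on unequal links. Their theorem covers constant $m$ with $\xi=e^{-o(k)}$, and $m=\Theta(k^\rho)$, $\rho<1/2$, with $\xi=e^{-o(k^{1-2\rho})}$. On identical links, [4] extends this to $m=o(k)$ and $\xi=e^{-o(k)}$. To our knowledge, the IV under an exponentially small error criterion was unknown even for two bits.

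In this work we determine the minimum delay, to first order, for all vanishing error criteria and all $m=o(k+\ln(1/\xi))$. The links may be unequal, provided that $\bar\epsilon=\sup_i\epsilon_i<1$. The answer is the Chernoff bound for the travel time of one bit, with the Chernoff parameter confined to

$$0<\theta<\frac{2^{m-1}}{2^m-1}\ln\frac1{\bar\epsilon}.$$

The main difficulty is achievability. An error probability $e^{-\beta k}$ requires the scheme to survive delays of order $k$, so the bits cannot be protected by separating them in time as in [7]. Block decoding at every relay would cost too much delay per hop. We instead signal an event by briefly inverting a periodic codeword. The inversion is usually noticed at the first unerased symbol, and the codeword that follows it protects against long erasure bursts. A late signal can only make a relay underestimate the message. This lets relays backtrack at a small cost per mistake.

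Our results also show when global state information (GSI) helps. On identical links, with $\xi=e^{-\beta k}$ and $m$ constant or growing sublinearly, it increases the IV exactly when $m\ge2$ and $\beta$ exceeds a critical value. We do not determine the IV when $m$ is proportional to $k$.

*Remark 1.1.* Several ingredients come from earlier work. The factor $2^{m-1}/(2^m-1)$ is Plotkin's [8], and its role for a single link is classical [9]. Tree codes, backtracking with a progress measure, and tracing failures backward through a network come from interactive coding [10], [2]. Our converse follows the first disagreement between messages, as does [4]. The scheme with GSI is that of [7].

## II. Problem Formulation and Preliminaries

We use the model of [7]. Link $i$ joins node $i$ to node $i+1$, for $0\le i<k$. In slot $n\ge1$ it has input $X_i[n]\in\{0,1\}$ and state $S_i[n]\in\{0,1\}$. Its output $Y_i[n]$ is $X_i[n]$ if $S_i[n]=1$, and is an erasure otherwise. The states are independent, with $\mathsf P\{S_i[n]=0\}=\epsilon_i\in(0,1)$.

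Node $0$ holds a uniform $m$-bit message $M$, independent of the states. We consider two settings.

1. *Local information:* $X_0[n]$ is a function of $M$, and $X_i[n]$ is a function of $Y_{i-1}[1:n-1]$ for $i\ge1$.
2. *GSI:* each node also knows the past states of all links.

Let $t^*_{m,k}(\xi)$ be the least number of slots after which node $k$ can decode $M$ with error probability below $\xi$, using local information. For sequences $m=m_k$ and $\xi=\xi_k$, the IV is

$$v=\liminf_{k\to\infty}\frac{k}{t^*_{m,k}(\xi_k)}.$$

The corresponding quantities with GSI are $t^{\rm GSI}_{m,k}(\xi)$ and $v^{\rm GSI}$. The sequence $\{\epsilon_i\}$ is fixed, and we assume the following throughout.

**Assumption 2.1.** $\bar\epsilon:=\sup_i\epsilon_i<1$.

Write $\lambda=\ln(1/\bar\epsilon)$ and $B=\ln(1/\xi)$. Let $Z$ be a sum of independent $\mathrm{Geom}(1-\epsilon_i)$ variables on $\{1,2,\dots\}$, one for each $i<k$. For $0\le\theta<\lambda$, put

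$$\Lambda_i(\theta)=\ln\frac{(1-\epsilon_i)e^\theta}{1-\epsilon_ie^\theta},\qquad K(\theta)=\sum_{i<k}\Lambda_i(\theta)=\ln\mathsf E\,e^{\theta Z}.$$

The function $K$ is convex, with $K(0)=0$ and $K'(0)=\sum_{i<k}(1-\epsilon_i)^{-1}$. Hence $K(\theta)/\theta$ is nondecreasing and at least $k$. Also, $K''=O(k)$ uniformly on compact subsets of $[0,\lambda)$. Define

$$\kappa_m=\frac{2^{m-1}}{2^m-1},\qquad T_k(\kappa,\xi)=\inf_{0<\theta<\kappa\lambda}\frac{K(\theta)+B}{\theta}.\tag{1}$$

Then $\kappa_1=1$, $\kappa_2=2/3$ and $\kappa_m\downarrow1/2$. Uniformly in $\kappa\in[1/2,1]$, we have $T_k(\kappa,\xi)=\Theta(k+B)$.

## III. Main Results

Our main result concerns local information.

**Theorem 3.1 (Delay without GSI).** *Under Assumption 2.1, for every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$ and $\{\epsilon_i\}$, such that for all $m\ge1$, $k\ge C$ and $\xi\le1/C$,*

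$$(1-\eta)\,T_k(\kappa_m,\xi)+m\ \le\ t^*_{m,k}(\xi)\ \le\ (1+\eta)\,T_k(\kappa_m,\xi)+Cm.\tag{2}$$

*Consequently, for any $\xi_k\to0$ and any $m=m_k$,*

$$\frac{t^*_{m,k}(\xi_k)}{T_k(\kappa_m,\xi_k)}\to1\quad\text{if and only if}\quad m=o\big(k+\ln(1/\xi_k)\big).$$

The upper bound is proved in Section IV and the lower bound in Appendix B. The last assertion follows from (2) and $T_k=\Theta(k+B)$.

With GSI, the Plotkin factor disappears.

**Theorem 3.2 (Delay with GSI).** *Under Assumption 2.1, Theorem 3.1 holds for $t^{\rm GSI}_{m,k}$ with $\kappa_m$ replaced by $1$.*

The proof is given alongside that of Theorem 3.1.

For identical links with erasure probability $\epsilon$, the velocities are explicit. Let $D$ be the binary relative entropy in nats. For $\beta\ge0$, let $v_1(\beta)$ be the unique solution in $(0,1-\epsilon]$ of $D(v\|1-\epsilon)=\beta v$. This is the single-packet tradeoff of [6]. Put

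$$\beta_c(\kappa)=\frac{D(1-\epsilon^{1-\kappa}\,\|\,1-\epsilon)}{1-\epsilon^{1-\kappa}}\quad(\kappa<1),\qquad\beta_c(1)=\infty.$$

**Corollary 3.3 (IV).** *Suppose that Assumption 2.1 holds, $m=o(k)$, $\xi_k\to0$, and $k^{-1}\ln(1/\xi_k)\to\beta<\infty$.*

*(a) If $\beta=0$ and $\zeta=\lim_k k^{-1}\sum_{i<k}(1-\epsilon_i)^{-1}$ exists, then $v=v^{\rm GSI}=1/\zeta$.*

*(b) Let every $\epsilon_i=\epsilon$. Suppose that either $m$ is constant and $\kappa=\kappa_m$, or $m\to\infty$ and $\kappa=1/2$. Then $v^{\rm GSI}=v_1(\beta)$, and*

$$v=\begin{cases}v_1(\beta),&\beta\le\beta_c(\kappa),\\[2mm]\dfrac{\kappa\ln(1/\epsilon)}{\beta+\ln\dfrac{1-\epsilon}{\epsilon^{\kappa}-\epsilon}}\ <\ v_1(\beta),&\beta>\beta_c(\kappa).\end{cases}$$

See Appendix D for the proof. Part (a) contains the main theorem of [7], and extends the BEC velocity of [4] to unequal links.

## IV. Achievability

The upper bounds follow from three estimates, each for a fixed $\theta$.

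**Proposition 4.1.** *Fix $\theta,\eta>0$. In each of the following cases there is a constant $C$, independent of $k$ and $\xi$, such that the minimum delay is at most*

$$(1+\eta)\frac{K(\theta)+B}{\theta}+Cm.$$

1. *Local information and $\theta<\kappa_m\lambda$. Here $C$ may depend on $m$.*
2. *Local information and $\theta<\lambda/2$. Here $C$ is independent of $m$.*
3. *GSI and $\theta<\lambda$. Here $C$ is independent of $m$.*

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Choose $r_0$ with $\kappa_{r_0}\le(1+\eta)/2$. Take a finite grid $\{\lambda(1+\eta)^{-j}:1\le j\le j_0\}$ whose least point $\theta_{\min}$ satisfies $\theta_{\min}<\lambda/2$ and $K(\theta_{\min})/\theta_{\min}\le(1+\eta)K'(0)$ for all $k$. This is possible because $K''=O(k)$.

Given any $\theta^*$ admissible in (1), let $\theta$ be the largest grid point not exceeding $\theta^*/(1+\eta)$. If there is none, let $\theta=\theta_{\min}$. In both cases, monotonicity of $K(\theta)/\theta$ gives

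$$\frac{K(\theta)+B}{\theta}\le(1+\eta)^2\,\frac{K(\theta^*)+B}{\theta^*}.$$

Apply case 1 if $m<r_0$, case 2 if $m\ge r_0$, and case 3 under GSI. Only finitely many constants occur. Take the infimum over $\theta^*$ and rescale $\eta$. ∎

We prove cases 1 and 2 below, and case 3 in Appendix C. Since $K(\theta)\ge\theta k$ and $\eta$ is arbitrary, losses of order $\eta(k+B)$ are harmless. The letter $C$ denotes constants at least $1$ that may change from line to line. They do not depend on $k$, $\xi$ or the node index.

### A. Pulses over a single link

Fix $r\ge1$ and let $N=2^r-1$. Let $\mathbf e_n$ run periodically through the $N$ nonzero vectors of $\mathbb F_2^r$. The $2^r$ sequences $n\mapsto\langle\mathbf a,\mathbf e_n\rangle$, $\mathbf a\in\mathbb F_2^r$, are called *carriers*. Two distinct carriers differ in $2^{r-1}$ slots of each period. They therefore differ in at least $\kappa_rx-N$ of any $x$ consecutive slots.

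A *bank* is a list $(h_0,\dots,h_q)$ of distinct carriers. Fix an integer $\ell\ge2$. A sender that starts in slot $n_0$ may emit up to $q$ *pulses*, in slots $n_0\le\tau_1<\dots<\tau_c$ that are at least $\ell^2$ apart. With $\tau_a=\infty$ for $a>c$, it transmits

$$X[n]=\begin{cases}h_0[n],&n<\tau_1,\\1\oplus h_{a-1}[n],&\tau_a\le n<\tau_a+\ell,\\h_a[n],&\tau_a+\ell\le n<\tau_{a+1}.\end{cases}$$

The *detector* for a bank $(h'_0,\dots,h'_q)$ fires in the slots

$$\hat\tau_a=\min\{n\ge\sigma_a:Y[n]=1\oplus h'_{a-1}[n]\},\qquad1\le a\le q+1,$$

where $\sigma_1=n_0$ and $\sigma_{a+1}=\hat\tau_a+\ell$.

**Lemma 4.2.** *Fix $r$, $q$, $\eta>0$ and $0<\theta<\kappa_r\lambda$. There are $\ell$ and $C$ such that the following hold on every link $i$, for any deterministic pulse times.*

*(a) The detector for the sender's bank satisfies $\hat\tau_a\ge\tau_a$ for all $a$. In particular, it fires at most $c$ times.*

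*(b) For this detector and $a\le c$,*

$$\mathsf E\,e^{\theta(\hat\tau_a+1)}\le e^{\Lambda_i(\theta)+\eta}e^{\theta\tau_a}+C\,\mathsf E\,e^{\theta(\hat\tau_{a-1}+1)},$$

*where the last term is absent for $a=1$.*

*(c) The detector for a bank disjoint from the sender's satisfies $\mathsf E\,e^{\theta(\hat\tau_{q+1}-n_0)}\le C$.*

The proof is in Appendix A. The factor $C$ in (b) is paid only when a pulse waits for its predecessor. The next lemma shows that these factors do not accumulate along the tandem.

**Lemma 4.3.** *Let $f_{i,a},\hat f_{i,a}\ge0$ be given for $i_0\le i\le i_1$ and $1\le a\le q$, and be zero elsewhere. Suppose that*

$$f_{i,a}\le C+\hat f_{i-1,a}+Cf_{i,a-1},\qquad\hat f_{i,a}\le e^{-\eta}f_{i,a}+C\hat f_{i,a-1}.\tag{3}$$

*Then all entries are bounded by a constant depending only on $C$, $q$ and $\eta$.*

*Proof.* If the entries with second index $a-1$ are at most $C'$, then $f_{i,a}\le e^{-\eta}f_{i-1,a}+C+2CC'$. Summing a geometric series bounds $f_{i,a}$, and then $\hat f_{i,a}$. Induct on $a$. ∎

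We measure time at node $i$ against the schedule

$$A_i=\frac1\theta\sum_{l<i}\big(\Lambda_l(\theta)+2\eta\big).$$

### B. Short messages: the pulse-counting scheme

Take $r=m$ and $q=2^m-1$, and view $M$ as an integer in $[0,q]$. All links start in slot $1$ and use the same bank.

- The source emits $M$ pulses, in the slots $\tau_{0,a}=1+(a-1)\ell^2$.
- Relay $i$ emits pulse $a$ in slot $\tau_{i,a}=\max\{\hat\tau_{i-1,a}+1,\ \tau_{i,a-1}+\ell^2\}$. Here $\hat\tau_{i-1,a}$ is the detection time on link $i-1$, and $\tau_{i,0}=-\infty$.
- The destination outputs the number of pulses detected by slot $t$.

Fix $M$. For $a\le M$, let

$$f_{i,a}=\mathsf E\,e^{\theta(\tau_{i,a}-A_i)},\qquad\hat f_{i,a}=\mathsf E\,e^{\theta(\hat\tau_{i,a}+1-A_{i+1})}.$$

The relay rule gives the first inequality in (3). The pulse times of node $i$ are independent of the states of link $i$, so Lemma 4.2(b) gives the second.

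By Lemma 4.2(a), an error requires $M\ge1$ and $\hat\tau_{k-1,M}>t$. By Lemma 4.3 and Markov's inequality, this has probability at most $Ce^{-\theta(t-A_k)}$. Hence $t^*_{m,k}(\xi)\le A_k+B/\theta+C$, which proves case 1 of Proposition 4.1.

### C. Long messages: the backtracking scheme

Now view $M$ as a binary word. Each node keeps a word and updates it once per round. The number of pulses it emits in the round specifies the update.

**Words.** Take $\eta<1/4$, and put $w=\lceil1/\eta\rceil$ and $q=w+2$. Order finite binary words lexicographically by $\prec$, with a word preceding its proper extensions.

The *successors* of a word $u$ are $u0$, $u1$, and the words obtained by changing one zero of $u$ to a one and deleting everything after it. The *options* of $u$ are its $q$ smallest successors, or all of them if there are fewer. We list them as $y_1(u)\prec y_2(u)\prec\cdots$ and put $y_0(u)=u$. Thus an option either appends a bit or changes one of the last $w$ zeros. If $z(u)$ is the number of zeros of $u$, then

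$$z(y_a(u))=z(u)+2-a,\qquad a\ge1.\tag{4}$$

For $u\preceq M$, let $\pi(u)$ be the length of the longest common prefix of $u$ and $M$. Let $g(u)$ be the number of zeros of $u$ after that prefix. We measure progress by

$$\Phi(u)=\pi(u)-g(u)/w.$$

The empty word has $\Phi=0$. Also $\Phi(M)=m$, and $\Phi(u)<m$ for $u\prec M$.

**Lemma 4.4.** *Let $u\preceq u'\preceq M$.*

*(a) If $y$ is an option of $u$ and $u'\prec y\preceq y_c(u')$, then $y=y_b(u')$ for some $1\le b\le c$.*

*(b) If $y\preceq M$ is $u$ or an option of $u$, then $\Phi(y)\ge\Phi(u)-1/w$.*

*(c) Let $y$ be the largest word, among $u$ and its options, with $y\preceq u'$. Then $\Phi(y)\ge\min\{\Phi(u'),\Phi(u)+1\}$.*

The proof is in Appendix A.

**Tree code.** To interpret pulses, a node must know its predecessor's word. For this we use Schulman's existence theorem for tree codes [10], in the following form. There is a finite alphabet $\Sigma$, depending only on $q$ and $\eta$, such that for every $J$ the sequences over $\{0,\dots,q\}$ of length at most $J$ can be labelled by $\Sigma$ with this property:

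> If two sequences of length $j$ first differ at position $j_0$, then the labels of their prefixes of lengths $j_0,\dots,j$ differ in at least $(1-\eta)(j-j_0+1)$ places.

Choose $r$ with $2^r\ge|\Sigma|(q+1)$, and assign disjoint banks to the symbols of $\Sigma$. Since $\theta<\lambda/2<\kappa_r\lambda$, Lemma 4.2 supplies $\ell$. None of these parameters depends on $m$.

**Rounds.** Let $n_i=\lceil A_i\rceil+1$. There is a constant integer $\Delta$ with $1\le n_i-n_{i-1}\le\Delta$ for all $i\ge1$. The scheme has $J$ rounds of length $L\ge q\ell^2+\Delta$. We choose $L$ last, and until then no constant depends on it.

Round $j$ of link $i$ consists of the slots $n_i+(j-1)L,\dots,n_i+jL-1$. When describing round $j$, we subtract $(j-1)L$ from all times.

Let $u_i(j)$ be the word of node $i$ after round $j$. The words $u_i(0)$ are empty, and we set $u_{-1}(j)=M$. Write $u_i=u_i(j-1)$. Round $j$ runs as follows.

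1. *Bank.* Node $i$ uses the bank assigned to the label of $(0,c_1,\dots,c_{j-1})$, where $c_l$ is the number of pulses it emitted in round $l$.

2. *Identification.* Node $i\ge1$ runs a detector for each of the $|\Sigma|$ banks. It discards a bank when that detector has fired $q+1$ times. By Lemma 4.2(a), the true bank is never discarded. Let $I_i$ be the first slot after which only one bank remains. The round is *identified* at node $i$ if this happens within the incoming round.

3. *Synchronization.* Node $i$ is *synchronized* in round $j$ if, for every $j_0\le j$, fewer than $(1-\eta)(j-j_0+1)$ of the rounds $j_0,\dots,j$ are unidentified. The tree code then determines all earlier counts of node $i-1$, so node $i$ knows $u_{i-1}$ after slot $I_i$. An unsynchronized node emits no pulses. The source is always regarded as identified and synchronized.

4. *Readiness.* At a synchronized node $i\ge1$, pulse $a$ stands for the option $y_a(u_i)$. It is ready in slot
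$$R_{i,a}=\begin{cases}I_i+1,&y_a(u_i)\preceq u_{i-1}\quad(\text{a local pulse}),\\\max\{I_i,\hat\tau_{i-1,b}\}+1,&y_a(u_i)=y_b(u_{i-1}),\ b\ge1\quad(\text{a relayed pulse}),\\\infty,&\text{otherwise},\end{cases}\tag{5}$$
where $\hat\tau_{i-1,b}$ refers to the true bank. At the source, pulse $a$ is local with $R_{0,a}=n_0$ if $y_a(u_0)\preceq M$. Otherwise $R_{0,a}=\infty$.

5. *Emission.* With $\tau_{i,0}=-\infty$, let
$$\tau_{i,a}=\max\{n_i,\ R_{i,a},\ \tau_{i,a-1}+\ell^2\}.\tag{6}$$
Pulse $a$ is emitted in slot $\tau_{i,a}$ if $\tau_{i,a}\le n_i+L-\Delta$. If $c$ pulses are emitted, then $u_i(j)=y_c(u_i)$.

These rules are strictly causal. Since $n_i+L-\Delta\le n_{i-1}+L$, they use no symbol from a later round. The destination follows the same rules without transmitting, and outputs $u_k(J)$. It needs at most $A_k+JL$ slots.

A pulse is relayed only if its counterpart was emitted, by Lemma 4.2(a). Induction on $j$ therefore gives

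$$u_i(j-1)\preceq u_i(j)\preceq u_{i-1}(j)\preceq M.\tag{7}$$

**Analysis.** Node $i$ *keeps up* in round $j$ if it emits every pulse $a$ with $y_a(u_i)\preceq u_{i-1}(j)$. The source always keeps up. There is a *fault* at $(i,j)$ if round $j$ is unidentified at node $i$, or if node $i$ is synchronized but does not keep up.

Let $\mathcal F_j$ be generated by $M$ and the states of all links in rounds $1,\dots,j$. Faults in round $j$ are $\mathcal F_j$-measurable.

**Lemma 4.5.** *For all $i$ and $j$, $\ \mathsf P\{\text{fault at }(i,j)\mid\mathcal F_{j-1}\}\le Ce^{-\theta L}$, where $C$ is independent of $i,j,k,m$ and $L$.*

The proof is in Appendix A. It remains to show that a decoding error requires a fault in almost every round.

Suppose that $u_k(J)\ne M$. Starting from $(k,J)$, trace a path backward until the round index is $0$. At $(i,j)$, proceed as follows.

- If node $i$ is unsynchronized, choose $j_0$ such that at least a fraction $1-\eta$ of the rounds $j_0,\dots,j$ are unidentified. Mark all of the rounds $j_0,\dots,j$ *bad*, and move to $(i,j_0-1)$.
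- If it is synchronized but does not keep up, mark round $j$ bad and move to $(i,j-1)$.
- Otherwise, (7) and Lemma 4.4(c) give
$$\Phi(u_i(j))\ge\min\{\Phi(u_{i-1}(j)),\ \Phi(u_i(j-1))+1\}.$$
If the second term attains the minimum, mark round $j$ *good* and move to $(i,j-1)$. If not, move to $(i-1,j)$.

Moving back in time does not increase the word, and moving upstream does not increase $\Phi$. So no word on the path equals $M$, and the path never reaches node $-1$. Each round $j$ is thus marked once, at a node $i_j$, with $0\le i_1\le\dots\le i_J\le k$.

Let $J_b$ be the number of bad rounds. Read forward, the path gains at least $1$ in $\Phi$ per good round. By Lemma 4.4(b), it loses at most $1/w\le\eta$ per bad round. Hence

$$m>\Phi(u_k(J))\ge J-(1+\eta)J_b.$$

At least $(1-\eta)J_b\ge(1-2\eta)J-m$ of the pairs $(i_j,j)$ are therefore faults.

There are $\binom{k+J}{J}$ choices of $(i_j)$ and at most $2^J$ choices of the faulty rounds. The binomial theorem gives

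$$\binom{k+J}{J}\le e^{\eta k}(1-e^{-\eta})^{-J}.\tag{8}$$

For each choice, apply Lemma 4.5 successively to the faulty rounds. This yields

$$\mathsf P\{u_k(J)\ne M\}\le e^{\eta k}\Big(\frac{2C}{1-e^{-\eta}}\Big)^Je^{-\theta L((1-2\eta)J-m)}.$$

Now fix $L$ so large that $2C/(1-e^{-\eta})\le e^{\eta\theta L}$. The error probability is then at most $\exp\{\eta k+\theta Lm-(1-3\eta)\theta LJ\}$. Taking the least $J$ that makes this smaller than $\xi$ gives

$$t^*_{m,k}(\xi)\le\frac{K(\theta)+2\eta k}{\theta}+\frac{B+\eta k+\theta Lm}{(1-3\eta)\theta}+L.$$

Since $L$ is independent of $m$, $k$ and $\xi$, this proves case 2 of Proposition 4.1. ∎

## V. Numerical Comparison

The table evaluates Corollary 3.3(b) for $\epsilon=1/4$. The critical exponent is about $0.867$ for two bits and $\ln(4/3)\approx0.288$ for growing messages.

| Setting | $\beta=0$ | $\beta=\ln(4/3)$ | $\beta=1$ | $\beta=2$ | $\beta=4$ |
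|---|---|---|---|---|---|
| $m=1$, or GSI with $m=o(k)$ | 0.750 | 0.500 | 0.352 | 0.262 | 0.180 |
| $m=2$, local information | 0.750 | 0.500 | 0.351 | 0.255 | 0.164 |
| $m\to\infty$, $m=o(k)$, local information | 0.750 | 0.500 | 0.330 | 0.224 | 0.136 |

The column $\beta=0$ was known from [7] and [4], and the values for $m=1$ from [6]. Up to the critical exponent, a multi-bit message loses no velocity relative to one bit.

## Appendix A. Proofs of the Lemmas in Section IV

### Proof of Lemma 4.2

(a) Suppose that $a=1$ or $\hat\tau_{a-1}\ge\tau_{a-1}$. Then the sender transmits $h_{a-1}$ throughout $[\sigma_a,\tau_a)$, so $\hat\tau_a\ge\tau_a$. The claim follows by induction.

(b) Let $\rho=\max\{\tau_a,\sigma_a\}$ and write $\hat\tau_a+1=\rho+W$, so that $W\ge1$. The event $\{\rho=n\}$ depends only on states before slot $n$. Conditionally on the states before $\rho$, we therefore have $\mathsf P\{W>x\}=\epsilon_i^{d(x)}$. Here $d(x)$ counts the slots of $[\rho,\rho+x)$ in which $X$ differs from $h_{a-1}$. Under this conditioning,

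$$\mathsf E\,e^{\theta W}=1+(e^\theta-1)\sum_{x\ge0}e^{\theta x}\epsilon_i^{d(x)}.\tag{9}$$

From slot $\tau_a$ on, the signal consists of at most $q+1$ stretches of carriers other than $h_{a-1}$, and at most $q$ inverted stretches of length $\ell$. Thus

$$d(x)\ge\kappa_rx-(q+1)(N+\ell).\tag{10}$$

Since $\gamma:=e^\theta\bar\epsilon^{\,\kappa_r}<1$, expression (9) is bounded by a constant for each fixed $\ell$.

When $\rho=\tau_a$ we know more: $d(x)=x$ for $x\le\ell$, and $d(x)\ge\kappa_rx-N$ for $x\le\ell^2$. With $d(x)=x$ throughout, (9) would equal $e^{\Lambda_i(\theta)}$. So (9) exceeds $e^{\Lambda_i(\theta)}$ by at most

$$(e^\theta-1)\Big(\bar\epsilon^{\,-N}\sum_{x>\ell}\gamma^x+\bar\epsilon^{\,-(q+1)(N+\ell)}\sum_{x>\ell^2}\gamma^x\Big).$$

This tends to zero as $\ell\to\infty$, uniformly in $i$. Fix $\ell$ so that it is at most $\eta$. Then (9) is at most $e^{\Lambda_i(\theta)+\eta}$ when $\rho=\tau_a$.

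In the remaining case, $a\ge2$ and $\rho=\hat\tau_{a-1}+\ell$. Adding the contributions of the two cases proves (b).

(c) The bound (10) holds for any window and any tested carrier outside the sender's bank. Hence each of the $q+1$ successive waits has a bounded conditional exponential moment. The pauses between them have total length at most $q\ell$. Multiplying the bounds proves (c). ∎

### Proof of Lemma 4.4

(a) The claim is clear if $u'=u$. Otherwise $y\ne u0$, because no word lies strictly between $u$ and $u0$. So $y=p1$ for a prefix $p$ of $u$. From $p\preceq u'\prec p1$, either $u'=p$ or $u'$ begins with $p0$. In both cases $y$ is a successor of $u'$. As $y\preceq y_c(u')$, it is one of the first $c$ successors.

(b) The words with a given prefix form an interval of the order. Hence $u\preceq y\preceq M$ implies $\pi(y)\ge\pi(u)$. An option of $u$ is a prefix of $u$ followed by one bit, so $g(y)\le g(u)+1$.

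(c) If $u=u'$, then $y=u'$ and the claim holds. It also holds whenever $y$ is a prefix of $u'$ but not of $M$, since then $\pi(y)=\pi(u')$ and $g(y)\le g(u')$.

Suppose that $u$ is a proper prefix of $u'$. Then $y$ is the prefix of $u'$ of length $|u|+1$. If it is also a prefix of $M$, then $\Phi(y)=\Phi(u)+1$.

Finally, suppose that $u$ and $u'$ first disagree at position $s$, where $u$ has a zero and $u'$ has a one. Since $u'\preceq M$, we have $\pi(u)\le s-1$. There are two cases.

- Position $s$ is among the last $w$ zeros of $u$. Then $y$ is the prefix of $u'$ of length $s$. If it is also a prefix of $M$, then $\Phi(y)=s\ge\Phi(u)+1$.
- Position $s$ is not among them. Then $y$ changes the $w$th last zero of $u$, which lies after $s$. So $\pi(y)=\pi(u)$ and $g(y)=g(u)-w$, giving $\Phi(y)=\Phi(u)+1$. ∎

### Proof of Lemma 4.5

Condition on $\mathcal F_{j-1}$. This fixes the words $u_i$ and the banks. It also fixes which nodes are *eligible*, meaning that they will be synchronized if round $j$ is identified.

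For the analysis, prolong round $j$ of each link indefinitely, with fresh independent states and no further pulses. Use the prolonged outputs to define $I_i$ and $\hat\tau_{i,a}$. Define $\tau_{i,a}$ by (5) and (6) at eligible nodes, and set it to $\infty$ elsewhere. It remains true that pulse $a$ is emitted exactly when $\tau_{i,a}\le n_i+L-\Delta$.

The pulses of node $i$ depend only on links before $i$, so Lemma 4.2 applies conditionally on those links. In particular, $\hat\tau_{i,a}$ is almost surely finite exactly when pulse $a$ is emitted.

*Identification.* Summing Lemma 4.2(c) over the false banks gives

$$\mathsf E\,e^{\theta(I_i-n_{i-1})}\le C.\tag{11}$$

So round $j$ is unidentified at node $i$ with probability at most $Ce^{-\theta L}$.

*Pulse times.* Put

$$f_{i,a}=\mathsf E\big[e^{\theta(\tau_{i,a}-A_i)};\ \tau_{i,a}<\infty\big],\qquad\hat f_{i,a}=\mathsf E\big[e^{\theta(\hat\tau_{i,a}+1-A_{i+1})};\ \hat\tau_{i,a}<\infty\big],$$

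with $\hat f_{k,a}=0$. Lemma 4.2(b) gives the second inequality in (3). Equations (5), (6) and (11) give

$$f_{i,a}\le C+\hat f_{i-1,b}+Cf_{i,a-1},$$

where the middle term is present only if pulse $a$ relays pulse $b$. To apply Lemma 4.3, we must align the indices $a$ and $b$.

Fix a node $i_1$ and an option $y^*$ of $u_{i_1}$. Let $i_0\ge0$ be minimal such that $y^*$ is an option of each of $u_{i_0},\dots,u_{i_1}$. The pulse for $y^*$ is relayed at the nodes $i_0+1,\dots,i_1$. At node $i_0$ it is either local or never ready. If it is never ready, its time is infinite at all these nodes, and its entry of $f$ at $i_1$ is zero.

Otherwise, all pulses at node $i_0$ for options $y\preceq y^*$ are local. At each of the nodes $i_0,\dots,i_1$, keep only the options $y\preceq y^*$, and give $y$ the new index

$$q-z(y)+z(y^*).$$

By (4), these indices are consecutive integers in $[1,q]$, increase with $y$, and end at $q$. A relayed pulse has the same new index as the pulse it waits for. Set the unused entries to zero. Then (3) holds, and Lemma 4.3 bounds the entry for $y^*$ at node $i_1$. Hence $f_{i,a}\le C$ for all $i$ and $a$.

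*Keeping up.* Suppose that node $i\ge1$ is synchronized and $y_a(u_i)\preceq u_{i-1}(j)$. By (7) and Lemma 4.4(a), each of its pulses $1,\dots,a$ is local or relays a pulse that node $i-1$ emitted. Thus $\tau_{i,a}<\infty$ almost surely. Failure to keep up therefore requires

$$n_i+L-\Delta<\tau_{i,a}<\infty\quad\text{for some }a\le q.$$

Since $n_i\ge A_i$, Markov's inequality bounds the probability of this by $Ce^{-\theta L}$. ∎

## Appendix B. Converse

**Lemma B.1.** *Let $1\le r\le m$, $i^*<k$ and $x\ge0$ be integers, and put $m_0=\max\{m-r-1,0\}$. Every scheme with local information and delay $t$ has error probability*

$$P_e\ge2^{-r-1}\,\epsilon_{i^*}^{\kappa_rx}\,\mathsf P\{Z>t-x-m_0\}.$$

*For $r=1$, the bound also holds with GSI.*

*Proof.* Extend the encoders arbitrarily beyond slot $t$, and condition on the states of the first $m_0$ slots. Classify the messages by the first $m_0$ symbols that the source sends. Split each class into groups of size $2^r$, leaving fewer than $2^r$ messages over. This produces at least $2^{m-r-1}$ groups.

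Fix a group, and run the network for each of its messages with the same states. Let $\nu_0=m_0$. Let $\nu_{i+1}$ be the first unerased slot of link $i$ after $\nu_i$, or after $\nu_i+x$ if $i=i^*$. Then $\nu_k$ is distributed as $m_0+x+Z$. By strict causality, for $i\le i^*$ the transmissions of node $i$ agree across the group through slot $\nu_i$.

Now condition also on the links before $i^*$. With local information, this fixes the $2^r$ strings that node $i^*$ sends in the slots $\nu_{i^*}+1,\dots,\nu_{i^*}+x$. In any one slot, at most $4^{r-1}$ of the $\binom{2^r}{2}$ pairs of strings disagree. So some pair disagrees in at most $\kappa_rx$ slots.

With conditional probability at least $\epsilon_{i^*}^{\kappa_rx}$, all these slots are erased. This event is conditionally independent of $\nu_k$. With GSI and $r=1$, use instead the event that all $x$ slots are erased.

On this event, the observations of node $i+1$ under the two messages agree through slot $\nu_{i+1}-1$, for every $i\ge i^*$. If also $\nu_k>t$, one of the two messages is decoded wrongly. Sum over the groups and divide by $2^m$. ∎

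*Proof of the lower bounds in Theorems 3.1 and 3.2.* With local information, take $\kappa=\kappa_m$ and $r=\min\{m,r_0\}$. With GSI, take $\kappa=r=1$. We can choose $r_0$ and $i^*$, depending only on $\eta$ and $\{\epsilon_i\}$, so that

$$\theta_1:=\kappa_r\ln(1/\epsilon_{i^*})\le(1+\eta)\kappa\lambda.$$

Assume $k>i^*$. Write $T=T_k(\kappa,\xi)$, $t'=T/(1+\eta)^3$ and $\theta_0=\kappa\lambda/(1+\eta)$. Choose $\theta$ and $x$ as follows.

- If $t'\le K'(0)$, let $\theta=0$ and $x=0$.
- If $K'(0)<t'\le K'(\theta_0)$, let $\theta$ solve $K'(\theta)=t'$, and let $x=0$.
- If $t'>K'(\theta_0)$, let $\theta=\theta_0$ and $x=\lfloor t'-K'(\theta_0)\rfloor$.

In every case,

$$K'(\theta)+x\ge t'-1,\qquad\theta K'(\theta)+\theta_1x\le\frac{\theta T}{1+\eta}.\tag{12}$$

Under the law tilted by $e^{\theta Z-K(\theta)}$, the variable $Z$ has mean $K'(\theta)$ and variance $K''(\theta)=O(k)$. The variance bound is uniform because $\theta\le\lambda/(1+\eta)$. By Chebyshev's inequality, $|Z-K'(\theta)|<C\sqrt k$ with tilted probability at least $1/2$. Undoing the tilt gives

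$$\mathsf P\{Z>K'(\theta)-C\sqrt k\}\ge\tfrac12\exp\{K(\theta)-\theta K'(\theta)-C\theta\sqrt k\}.$$

Consider any scheme with delay $t\le m_0+t'-1-C\sqrt k$. Lemma B.1 and (12) give

$$\ln\frac1{P_e}\le(r+2)\ln2+\theta\Big(\frac{T}{1+\eta}+C\sqrt k\Big)-K(\theta).$$

Since $T\ge k$, the bracket is at most $T/(1+\eta/2)$ for large $k$. Moreover $K(\theta)\ge0$, and (1) gives $\theta T-K(\theta)\le B$. Therefore

$$\ln\frac1{P_e}\le(r+2)\ln2+\frac{B}{1+\eta/2}.$$

As $r\le r_0$, the right side is at most $B$ once $\xi$ is small enough, so $P_e\ge\xi$. The minimum delay thus exceeds $m_0+t'-1-C\sqrt k$, which is at least $m+(1-4\eta)T$ for large $k$. Rescaling $\eta$ completes the proof. ∎

## Appendix C. Achievability with GSI

We prove case 3 of Proposition 4.1 with the GSI-control scheme of [7]. Each node repeats the oldest bit in its queue until that bit is received. From the states, each receiver knows when its predecessor's queue is empty, and ignores those slots.

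Let $H_{j,i}$ be the slot in which bit $j$ crosses link $i$, for $0\le j<m$. Then

$$H_{j,i}=\max\{H_{j-1,i},H_{j,i-1}\}+G_{j,i},$$

where terms with a negative index are omitted and $H_{0,0}=G_{0,0}$. Given the past when its service begins, $G_{j,i}$ is $\mathrm{Geom}(1-\epsilon_i)$.

Bound the exponential of the maximum by the sum of the exponentials, and iterate. This bounds $\mathsf E\,e^{\theta H_{m-1,k-1}}$ by a sum over monotone lattice paths. Each path visits every link and makes $m-1$ further visits. By (8),

$$\mathsf E\,e^{\theta H_{m-1,k-1}}\le\binom{k+m}{m}e^{K(\theta)+m\sup_i\Lambda_i(\theta)}\le e^{K(\theta)+\eta k+Cm}.$$

Markov's inequality gives $t^{\rm GSI}_{m,k}(\xi)\le(K(\theta)+\eta k+B)/\theta+Cm$. ∎

## Appendix D. Proof of Corollary 3.3

By Theorems 3.1 and 3.2, it suffices to compute the limit of $T_k/k$.

(a) For every small fixed $\theta>0$,

$$K'(0)\le T_k\le K'(0)+C\theta k+B/\theta,$$

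with $C$ independent of $\theta$. Divide by $k$, let $k\to\infty$, and then let $\theta\to0$. The limit is $\zeta$.

(b) Part (a) covers $\beta=0$, so let $\beta>0$. Write $\Lambda$ for the common function $\Lambda_i$. Changing $B$ or $\kappa$ by a factor $1+o(1)$ changes (1) by a factor $1+o(1)$, because $K(\theta)/\theta$ is nondecreasing. Hence

$$\frac1v=\inf_{0<\theta<\kappa\ln(1/\epsilon)}\frac{\Lambda(\theta)+\beta}{\theta},$$

and the same formula with $\kappa=1$ gives $1/v^{\rm GSI}$.

The derivative of the ratio has the sign of $\theta\Lambda'(\theta)-\Lambda(\theta)-\beta$. With $s=1/\Lambda'(\theta)=1-\epsilon e^\theta$, direct substitution gives

$$\theta\Lambda'(\theta)-\Lambda(\theta)=\frac{D(s\|1-\epsilon)}{s}.$$

This increases strictly from $0$ to $\infty$ as $\theta$ runs over $(0,\ln(1/\epsilon))$. The ratio therefore has a unique minimizer on that interval, and its minimum is $1/v_1(\beta)$.

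The minimizer is at most $\kappa\ln(1/\epsilon)$ exactly when $\beta\le\beta_c(\kappa)$. Otherwise the constrained infimum is strictly larger, and equals the value at $\theta=\kappa\ln(1/\epsilon)$. There $\Lambda(\theta)=\ln\frac{1-\epsilon}{\epsilon^\kappa-\epsilon}$, which gives the stated formula. ∎
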